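# The Optimal Stationary Reward in Negative Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In negative dynamic programming, nonmeasurable policies evaluated by lower integrals are known to be no better than measurable ones. We show that this fails among stationary policies, and that the axioms of set theory need not even determine the optimal stationary reward. In an explicit Borel problem built on a random walk, this reward at one state is $0$ under the continuum hypothesis or Martin's axiom, and is $-\infty$ after $\aleph_2$ random reals are added. The first assertion comes from a general theorem: under either axiom, if the law of motion does not depend on the action and is transient from every state, then there are uniformly $\varepsilon$-optimal stationary policies.

*AMS subject classification:* Primary 90C39, 90C40; Secondary 03E35, 28A05, 60J45.

*Key words and phrases:* negative dynamic programming, stationary policies, lower integrals, continuum hypothesis, random reals.

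## 1. Introduction

This article is about a player who must use the same rule every day, but whose rule need not be measurable. Maitra and Sudderth [14] proved that nonmeasurable policies bring no gain in Strauch's negative model [18], provided they are evaluated by lower integrals. The measurable policies that they construct change from day to day. We ask whether a stationary policy can always be matched by a measurable *stationary* policy. It cannot. Moreover, there is a simple problem in which the usual axioms of set theory (ZFC) do not decide whether nonmeasurability gains the stationary player nothing or an infinite amount.

We use the model of [14]. The states form a nonempty Borel subset $S$ of a Polish space. The actions available at $s$ form the nonempty section $A(s)$ of an analytic set $A\subseteq S\times X$, where $X$ is Polish. The law of motion $q(\cdot|s,a)$ is Borel, and the daily return $r:A\times S\to[-\infty,0]$ is upper analytic. The reward $I(\pi)(s)$ of an arbitrary policy $\pi$ is the limit of its $n$-day rewards, each computed as an iterated lower integral. Put $Q=\sup_\pi I(\pi)$. By [14, Theorem 1.1], $Q$ is upper analytic and

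$$Q(s)=\sup_{a\in A(s)}\int\{r(s,a,s')+Q(s')\}\,q(ds'|s,a).\tag{1.1}$$

A *stationary policy* assigns to each state $s$ a probability measure $\pi(\cdot|s)$ on $A(s)$, to be used at every visit to $s$. It is *measurable* if this assignment is analytically measurable. A selector $f$ for $A$ is regarded as a nonrandomized stationary policy. Set

$$W(s)=\sup\{I(\pi)(s):\pi\text{ stationary}\},$$

$$V(s)=\sup\{I(\pi)(s):\pi\text{ stationary and measurable}\}.$$

Thus $V\le W\le Q$.

**Example.** Let $Y=\{-1,1\}^{\mathbb N}$, let $\lambda$ be fair coin-tossing measure on $Y$, and let $S=Y\cup\{o\}$. At every state the actions are $a=1,2,\dots$, and action $a$ returns $-1/a$. The action has no effect on the motion. From $o$ the system moves to a point of $Y$ chosen according to $\lambda$. From $x\in Y$ it moves as follows. A number $\theta$ is drawn uniformly from $(0,1]$. Then each coordinate of $x$, independently, is kept with probability $\theta$ and is otherwise replaced by a fair toss. So

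$$q(\{y:y_1=t_1,\dots,y_n=t_n\}\,|\,x)=\int_0^1\prod_{k=1}^n\frac{1+\theta x_kt_k}{2}\,d\theta.\tag{1.2}$$

This is a random walk on the group $Y$, and $\lambda$ is invariant for it. The player merely pays a positive toll of his own choosing each day. To keep the total finite, a stationary player has to extract some sense of elapsed time from the current state.

Let (U) be the statement that a union of fewer than $\mathfrak c=2^{\aleph_0}$ Lebesgue null sets is null. It follows from the continuum hypothesis, and also from Martin's axiom [15]. Our main result is the following.

**Theorem 1.1.** *In the Example:*

(a) *$Q=0$ everywhere, $V=W=0$ on $Y$, and $V(o)=-\infty$.*

(b) *If* (U) *holds, then $W(o)=0$.*

(c) *In any model obtained by adding at least $\aleph_2$ random reals to a model of ZFC, $W(o)=-\infty$.*

*Hence, if ZFC is consistent, it decides neither the equation $W=V$ nor the equation $W=Q$ for this problem.*

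Part (b) rests on a general theorem. For a Borel transition function $q(\cdot|s)$ on $S$, write $qh(s)=\int h(s')\,q(ds'|s)$. Call a state $s$ *transient* if $\sum_{n\ge0}q^n\varphi(s)<\infty$ for some Borel function $\varphi:S\to(0,1]$, which may depend on $s$. This says that the expected occupation measure from $s$ is $\sigma$-finite.

**Theorem 1.2.** *Suppose that the law of motion is a Borel transition function $q(\cdot|s)$ not depending on the action, and that every state is transient. Assume either that*

(i) *each $q(\cdot|s)$ is carried by a countable set, or that*

(ii) (U) *holds.*

*Then, for every $\varepsilon>0$, there is a selector $f$, possibly nonmeasurable, such that $I(f)\ge Q-\varepsilon$ everywhere.*

Case (i) gives a gap between $V$ and $W$ without any extra axiom.

**Corollary 1.3.** *In the Example, replace $(Y,\lambda)$ by the circle with its uniform distribution, and replace the random walk by an irrational rotation. Then $V(o)=-\infty$ and $W(o)=0$.*

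We also prove two results in ZFC about laws of motion that do depend on the action. If all the measures $q(\cdot|s,a)$ are absolutely continuous with respect to one probability measure, then $W=V$. On the other hand, there is a problem in which no state can be visited twice and $W$ fails to satisfy the optimality equation (1.1).

Stationary policies have a large literature, for which see Feinberg's survey [7]. Measurable stationary policies in Borel models were studied by Schäl and Sudderth [17], by Feinberg [6], who showed that randomization does not improve their optimal reward, and by Yu [20], who treats the measurability of that reward. Yu [19] extended the transfinite iteration of [14] to certain returns of both signs, again for measurable policies. Ornstein [16] found a problem with uncountably many states in which no stationary policy is uniformly nearly optimal. Related gambling examples are due to Dubins and Sudderth [4] and to Blackwell and Ramakrishnan [3]. Our last example borrows Ornstein's diagonal idea.

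Undecidable statements have entered dynamic programming before through the measurability of projective sets; see [2] and the discussion in [20]. In Theorem 1.1 the data are Borel, and what is undecidable is the value of a single number. We know of no earlier result of this kind for the optimal stationary reward. The contrast between the continuum hypothesis and the random real model is familiar from work on Fubini's theorem for nonmeasurable functions (Friedman [10], Freiling [8]). Farah and Magidor [5] used it for a problem from physics.

Section 2 collects the tools. Theorem 1.2, Corollary 1.3 and the first two parts of Theorem 1.1 are proved in section 3, and part (c) in section 4. Section 5 deals with controlled laws of motion.

## 2. Preliminaries from measure theory and set theory

Let $\mu$ be a Borel probability measure on $S$. For $w:S\to[-\infty,0]$, the lower integral $\int_*w\,d\mu$ is the supremum of the integrals of the Borel minorants of $w$. For $J\ge0$, put $\int^*J\,d\mu=-\int_*(-J)\,d\mu$. We refer to [1, Chapter 7 and Appendix A] for these integrals and for upper analytic functions.

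**(2.1)** If $v\le0$ is $\mu$-measurable, then $\int_*(v+w)\,d\mu=\int v\,d\mu+\int_*w\,d\mu$. Lower integrals commute with decreasing limits of sequences of nonpositive functions.

**(2.2)** Every $w\le0$ has a Borel minorant $\underline w$ which dominates each other Borel minorant $\mu$-almost everywhere. For every probability measure $\nu\ll\mu$, we then have $\int_*w\,d\nu=\int\underline w\,d\nu$. We call $\underline w$ a *lower envelope* of $w$. Upper envelopes of nonnegative functions are defined dually.

**(2.3)** If $J\ge0$ and $\int^*J\,d\mu<b$, there is a lower semicontinuous $H\ge J$ with $\int H\,d\mu<b$. To see this, write an upper envelope as $\sum c_n1_{B_n}$ with $c_n>0$, and enlarge each $B_n$ slightly to an open set.

**(2.4)** In a product of probability spaces, a product of sets of outer measure one has outer measure one [9, 254L].

**(2.5)** Under (U), a union of fewer than $\mathfrak c$ universally measurable subsets of $S$ is universally measurable. Indeed, (U) carries over to any $\mu$ by the isomorphism theorem for nonatomic measures. The union therefore differs by a $\mu$-null set from a countable subunion of largest measure.

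For a stationary policy $\pi$ and $w\le0$, let

$$(L(\pi)w)(s)=\int_*\int_*\{r(s,a,s')+w(s')\}\,q(ds'|s,a)\,\pi(da|s).$$

The operator $L(\pi)$ is monotone, and $I(\pi)$ is the decreasing limit of the functions $L(\pi)^n0$. Together with (2.1), this gives:

**(2.6)** $L(\pi)I(\pi)=I(\pi)$. If $w\le0$ and $L(\pi)w\ge w$, then $I(\pi)\ge w$.

Finally, let $M$ be a model of ZFC. In $M$, let $\kappa$ be an infinite cardinal, and give $\Omega=\{0,1\}^\kappa$ the product $\sigma$-field and fair coin-tossing measure. To *add $\kappa$ random reals* is to force with the measure algebra of $\Omega$. We need only the following standard facts about this forcing; see [12] and [13].

**(2.7)**

(a) A sentence without parameters has Boolean value $0$ or $1$, since the algebra is homogeneous.

(b) If an existential statement has value $1$, then some name witnesses it with value $1$.

(c) A random variable $Z$ on $\Omega$ with values in a Polish space names a point of that space in the extension. Every name for such a point equals, with value $1$, a name of this form. For a Borel relation $B$ in $M$, the statement that the points named by $Z_1,\dots,Z_n$ satisfy $B$ has as its value the class of the event $\{(Z_1,\dots,Z_n)\in B\}$. Here spaces and Borel sets are reinterpreted in the extension through their codes.

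## 3. The transient case

Each transient state lies in an absorbing set that carries a finite, strictly superharmonic function. These functions can be pieced together into a single bounded one. It is convenient to construct one minus that function.

**Lemma 3.1.** *Under the hypotheses of Theorem 1.2, there is a function $u:S\to(0,1]$ such that, for every $s$, $u$ is measurable for the completion of $q(\cdot|s)$ and $qu(s)>u(s)$.*

*Proof.* Let $\mathcal F$ consist of all subsets of $S$ in case (i), and of the universally measurable subsets in case (ii). In either case $\mathcal F$ is closed under unions of fewer than $\mathfrak c$ sets, and $q$ maps nonnegative $\mathcal F$-measurable functions to $\mathcal F$-measurable functions.

List the states as $x_\alpha$, $\alpha<\mathfrak c$, with repetitions allowed. Let $\varphi_\alpha$ witness the transience of $x_\alpha$, and put

$$g_\alpha=\sum_{n\ge0}q^n\varphi_\alpha,\qquad C_\alpha=\{g_\alpha<\infty\},\qquad B_\alpha=\bigcup_{\beta<\alpha}C_\beta,\qquad K_\alpha=C_\alpha\setminus B_\alpha .$$

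The sets $K_\alpha$ belong to $\mathcal F$ and partition $S$. Since $g_\alpha=\varphi_\alpha+qg_\alpha$, we have

$$q(C_\alpha|s)=1\quad\text{and}\quad qg_\alpha(s)<g_\alpha(s)\qquad\text{for }s\in C_\alpha.\tag{3.1}$$

We define $u$ on $K_\alpha$ by recursion, as an $\mathcal F$-measurable function with values in $(0,1]$. Suppose this has been done for all $\beta<\alpha$. Then $u$ is defined and $\mathcal F$-measurable on $B_\alpha$. Let $h_n=u$ on $B_\alpha$ for every $n$. Off $B_\alpha$, let $h_0=1$ and $h_{n+1}=qh_n$. The functions $h_n$ decrease to an $\mathcal F$-measurable function $h$, with $h=u$ on $B_\alpha$ and $h=qh$ elsewhere.

For the chain started at $s$, consider the random variable which equals the value of $u$ at the first visit to $B_\alpha$, and equals $1$ if there is no such visit. By the Markov property and bounded convergence, its expectation is $h(s)$. The variable is strictly positive, so $0<h\le1$.

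Let $g=g_\alpha$ on $K_\alpha$ and $g=0$ elsewhere. On $K_\alpha$ define

$$u=\frac{h^2}{h+g}.$$

This completes the recursion. Note that the same formula is valid on $B_\alpha$, and hence on all of $C_\alpha$.

Now let $s\in K_\alpha$. By (3.1), $q(\cdot|s)$ is carried by $C_\alpha$, where $u$ is $\mathcal F$-measurable. Also $qh(s)=h(s)$ and $qg(s)\le qg_\alpha(s)<g(s)$. The Cauchy–Schwarz inequality gives

$$qu(s)\ge\frac{(qh(s))^2}{qh(s)+qg(s)}>\frac{h(s)^2}{h(s)+g(s)}=u(s).\qquad\square$$

*Proof of Theorem 1.2.* Put $d=qu-u>0$. By (1.1), we can choose $f(s)\in A(s)$ for every $s$ so that

$$(L(f)Q)(s)\ge Q(s)-\varepsilon d(s).$$

Any action will do when $Q(s)=-\infty$. Let $w=Q-\varepsilon(1-u)$. Then $w\le0$, and

$$L(f)w=L(f)Q-\varepsilon(1-qu)\ge Q-\varepsilon d-\varepsilon(1-qu)=w.$$

By (2.6), $I(f)\ge w\ge Q-\varepsilon$. $\square$

*Proof of Theorem 1.1(a) and (b).* Playing $k2^n$ on day $n\ge1$ costs $1/k$ in all, so $Q=0$.

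Let $\pi$ be a measurable stationary policy, and let $c(x)=\sum_a\pi(a|x)/a>0$ be its expected toll at $x$. If the system starts at $o$, the state on every later day has distribution $\lambda$. Each such day therefore costs $\int c\,d\lambda>0$, and $V(o)=-\infty$.

Next fix $x\in Y$, and put

$$R(y)=\limsup_{N\to\infty}\frac1N\sum_{k\le N}x_ky_k.$$

Start the walk at $x$, and condition on the numbers $\theta_1,\dots,\theta_n$ drawn in the first $n$ moves. The resulting state $y$ has independent coordinates, and each $x_ky_k$ has mean $\theta_1\cdots\theta_n$. So $R(y)=\theta_1\cdots\theta_n$ almost surely. Let $\varphi=R$ where $R>0$, and $\varphi=1$ elsewhere. Then

$$\sum_{n\ge0}q^n\varphi(x)=\sum_{n\ge0}2^{-n}=2,$$

so $x$ is transient. The Borel selector $f=\lceil1/(\varepsilon\varphi)\rceil$ has $I(f)(x)\ge-2\varepsilon$. This proves (a).

Assume (U), and apply Theorem 1.2 to the problem with state space $Y$. We get a selector $f$ with $I(f)\ge-\varepsilon$ on $Y$. Taking $f(o)\ge1/\varepsilon$ gives $I(f)(o)\ge-2\varepsilon$, which proves (b). $\square$

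*Proof of Corollary 1.3.* The rotation preserves $\lambda$, so $V(o)=-\infty$ as above. Every point $x$ of the circle is transient: let $\varphi$ be $2^{-n}$ at the $n$th image of $x$, and $1$ off the forward orbit of $x$. The proof of (b) now applies, with case (i) of Theorem 1.2 in place of case (ii). $\square$

## 4. The random real model

In this section $q$ is the random walk (1.2). We fix a model $M$ of ZFC, and an extension $M[G]$ obtained by adding $\kappa\ge\aleph_2$ random reals.

**Theorem 4.1.** *In $M[G]$, there is no function $J:Y\to[0,\infty]$ such that*

$$\int^*J\,d\lambda<1,\qquad\text{and}\qquad\int^*J(y)\,q(dy|x)<J(x)\ \text{ whenever }J(x)<\infty.\tag{4.1}$$

The idea of the proof is as follows. Let $m$ be the infimum of the mean of $J$ at sufficiently random points. Since $J$ strictly decreases on average along the walk, this infimum is not attained. But one random point can be a successor of infinitely many independent random points at once. If these points approach the infimum fast enough, their common successor attains it.

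We first translate (4.1) into a statement about ordinary random variables in $M$. Let $\mathcal C$ be the compact metrizable space of all functions from the finite sequences of signs into $[0,\infty]$. For $h\in\mathcal C$ and $y\in Y$, put

$$h[y]=\sup_nh(y_1,\dots,y_n).$$

Every lower semicontinuous $H:Y\to[0,\infty]$ has the form $h[\cdot]$, where $h$ records the infima of $H$ on the cylinders. By (1.2) and monotone convergence, each of

$$h[y],\qquad\int h[y]\,\lambda(dy),\qquad\int h[y]\,q(dy|x)$$

is the supremum of an explicit sequence of continuous functions of its arguments. So these are Borel functions with the same codes in $M$ and in $M[G]$.

**Lemma 4.2.** *Suppose that Theorem 4.1 fails. Then in $M$ there is a $\mathcal C$-valued random variable $h_o$ on $\Omega$, and to each $Y$-valued random variable $Z$ one can assign random variables $J_Z$ and $h_Z$, with values in $[0,\infty]$ and $\mathcal C$ respectively, such that for all $Z$ and $Z'$, almost surely,*

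$$J_Z\le h_o[Z]\quad\text{and}\quad\int h_o[y]\,\lambda(dy)<1,\tag{4.2}$$

$$J_{Z'}\le h_Z[Z'],\tag{4.3}$$

$$\int h_Z[y]\,q(dy|Z)<J_Z\quad\text{on }\{J_Z<\infty\}.\tag{4.4}$$

*Proof.* By (2.7)(a) and (b), there is a name for a function $J$ such that (4.1) has value $1$. Apply (2.3) in the extension. With value $1$, there is an $h\in\mathcal C$ such that $J\le h[\cdot]$ everywhere and $\int h[y]\,\lambda(dy)<1$. By (2.7)(b) and (c), such an $h$ is named by a random variable $h_o$.

Now let $Z$ name the point $x$, and let $J_Z$ name $J(x)$. With value $1$, there is an $h$ such that $J\le h[\cdot]$ everywhere and such that $\int h[y]\,q(dy|x)<J(x)$ if $J(x)<\infty$. Let $h_Z$ name one. The relations (4.2)–(4.4) are Borel, and they hold with value $1$ between the named points. By (2.7)(c), they hold almost surely. $\square$

Until the proof of Theorem 4.1 is complete, we work in $M$ and assume that such random variables are given.

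Say that $\tau\subseteq\kappa$ *carries* a random variable if the variable is a measurable function of the coordinates in $\tau$. Every random variable with values in a Polish space is carried by a countable set. For $D\subseteq\kappa$ with $|D|\le\aleph_1$, let $\mathcal U(D)$ be the set of random variables that have distribution $\lambda$ and are carried by a countable set disjoint from $D$. It is nonempty because $\kappa\ge\aleph_2$. Put

$$m(D)=\inf\{EJ_Z:Z\in\mathcal U(D)\},\qquad m=\sup_{|D|\le\aleph_1}m(D).$$

The number $m(D)$ increases with $D$. If $D$ carries $h_o$, then each $Z\in\mathcal U(D)$ is independent of $h_o$, so $EJ_Z\le1$ by (4.2). Hence $m\le1$. By taking a countable union, we find a set $D_0$ with $|D_0|\le\aleph_1$ such that

$$m(D)=m\quad\text{whenever }D\supseteq D_0\text{ and }|D|\le\aleph_1.\tag{4.5}$$

For $i\ge1$, let $q_i$ be defined like $q$, but with $\theta$ uniform on $(2^{-i},2^{1-i}]$. Then $q=\sum_i2^{-i}q_i$, and $\lambda$ is invariant for each $q_i$. Write

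$$b_i(Z)=E\int h_Z[y]\,q_i(dy|Z).$$

**Lemma 4.3.** *If $Z\in\mathcal U(D_0)$ and $EJ_Z<\infty$, then*

(a) *$EJ_Z>m$;*

(b) *$b_i(Z)\le m+2^i(EJ_Z-m)$ for every $i\ge1$.*

*Proof.* Let $\tau$ be a countable set disjoint from $D_0$ that carries $Z$. Let $\sigma\supseteq\tau$ be a countable set that carries $h_Z$. Using countably many coordinates outside $D_0\cup\sigma$, make one $q_i$-move from $Z$, and call the result $Z'$. Then $Z'\in\mathcal U(D_0)$. Given the coordinates in $\sigma$, the distribution of $Z'$ is $q_i(\cdot|Z)$. So by (4.3),

$$m\le EJ_{Z'}\le Eh_Z[Z']=b_i(Z).$$

On the other hand, (4.4) and the finiteness of $EJ_Z$ give

$$\sum_{i\ge1}2^{-i}(b_i(Z)-m)<EJ_Z-m.$$

All the terms on the left are nonnegative, and both assertions follow. $\square$

The next lemma uses the usual argument for the existence of free sets for a set mapping; compare [11].

**Lemma 4.4.** *There are random variables $Z_i$ with distribution $\lambda$, and countable sets $\tau_i\subseteq\sigma_i\subseteq\kappa$, for $i\ge2$, such that*

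(a) *$\tau_i$ carries $Z_i$ and is disjoint from $D_0$, and $\sigma_i$ carries $h_{Z_i}$;*

(b) *$EJ_{Z_i}<m+4^{-i}$;*

(c) *$\tau_j\cap\sigma_i=\emptyset$ whenever $j\ne i$.*

*Proof.* We choose random variables $Z_i^\alpha$ and countable sets $\tau^\alpha$ by recursion on $\alpha<\omega_2$. At stage $\alpha$, the set $D=D_0\cup\bigcup_{\beta<\alpha}\tau^\beta$ has cardinality at most $\aleph_1$. By (4.5), for each $i\ge2$ there is a $Z_i^\alpha\in\mathcal U(D)$ with $EJ_{Z_i^\alpha}<m+4^{-i}$. Let $\tau^\alpha$ be a countable set, disjoint from $D$, that carries all the $Z_i^\alpha$. Let $\sigma^\alpha\supseteq\tau^\alpha$ be a countable set that carries all the $h_{Z_i^\alpha}$.

The sets $\tau^\alpha$ are pairwise disjoint. Therefore

$$F(\alpha)=\{\beta:\tau^\beta\cap\sigma^\alpha\ne\emptyset\}$$

is countable for each $\alpha$.

Suppose that $B\subseteq\omega_2$ has cardinality $\aleph_2$, and fix $B'\subseteq B$ of cardinality $\aleph_1$. For each $\beta\in B$ there is an $\alpha\in B'\setminus F(\beta)$. One and the same $\alpha$ must serve for $\aleph_2$ many $\beta$. For this $\alpha$, the set

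$$\{\beta\in B:\ \beta\ne\alpha,\ \alpha\notin F(\beta),\ \beta\notin F(\alpha)\}$$

has cardinality $\aleph_2$. Starting from $B=\omega_2$ and repeating this step, we obtain distinct ordinals $\alpha_2,\alpha_3,\dots$ with $\alpha_j\notin F(\alpha_i)$ for $j\ne i$. Take $Z_i=Z_i^{\alpha_i}$, $\tau_i=\tau^{\alpha_i}$ and $\sigma_i=\sigma^{\alpha_i}$. $\square$

*Proof of Theorem 4.1.* Suppose that the theorem fails, and take $Z_i,\tau_i,\sigma_i$ from Lemma 4.4. We construct a common successor $Z$ of the $Z_i$. All additional randomness is drawn from countably many coordinates outside $D_0\cup\bigcup_i\sigma_i$.

Choose independent numbers $\theta_i$, $i\ge2$, with $\theta_i$ uniform on $(2^{-i},2^{1-i}]$. Observe that $\sum_{i\ge2}\theta_i\le1$. Then, independently for each $k$, choose the $k$th coordinate of $Z$ as follows. With probability $\theta_i$, copy the $k$th coordinate of $Z_i$. With the remaining probability $1-\sum_i\theta_i$, toss a fair coin.

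Fix $i\ge2$. By Lemma 4.4(c), the coordinates of the points $Z_j$, $j\ne i$, are independent fair signs, and they are independent of the coordinates of $\Omega$ in $\sigma_i$. Condition on the latter and on all the $\theta_j$. The coordinates of $Z$ are then independent, and each is copied from $Z_i$ with probability $\theta_i$ and is a fair sign otherwise. Averaging over the $\theta_j$, we see that $Z$ has distribution $q_i(\cdot|Z_i)$ given the coordinates in $\sigma_i$.

In particular, $Z$ has distribution $\lambda$. It is carried by the sets $\tau_j$ together with the additional coordinates, so $Z\in\mathcal U(D_0)$. By (4.3), Lemma 4.3(b) and Lemma 4.4(b),

$$EJ_Z\le Eh_{Z_i}[Z]=b_i(Z_i)\le m+2^{-i}.$$

This holds for every $i\ge2$. So $EJ_Z\le m$, contrary to Lemma 4.3(a). $\square$

*Proof of Theorem 1.1(c).* Work in $M[G]$. Suppose that $\pi$ is stationary and $I(\pi)(o)>-\infty$. By (2.6), the function $J=-I(\pi)$ satisfies

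$$J(s)=\sum_a\frac{\pi(a|s)}a+\int^*J(y)\,q(dy|s),\qquad s\in S.$$

The sum is strictly positive. Taking $s=o$ shows that $\int^*J\,d\lambda<\infty$. Hence a small positive multiple of $J$, restricted to $Y$, satisfies (4.1). This contradicts Theorem 4.1. $\square$

It follows that the conclusion of Theorem 1.2 fails in $M[G]$ for the problem on $Y$, although every state there is transient. So the alternatives (i) and (ii) cannot both be dropped from that theorem.

## 5. The controlled case

We now let the law of motion depend on the action, and we use only ZFC. Under the absolute continuity hypothesis of [14, section 5], our question has a positive answer.

**Theorem 5.1.** *Suppose that, for some probability measure $\mu$ on $S$, we have $q(\cdot|s,a)\ll\mu$ for all $(s,a)\in A$. Then, for every stationary policy $\pi$ and every state $s_0$, there is an analytically measurable selector $f$ with $I(f)(s_0)\ge I(\pi)(s_0)$. In particular, $W=V$.*

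*Proof.* Let $v$ be a lower envelope of $I(\pi)$ for the measure $\frac12(\mu+\delta_{s_0})$. Then $v(s_0)=I(\pi)(s_0)$. The function

$$\psi(s,a)=\int\{r(s,a,s')+v(s')\}\,q(ds'|s,a)$$

is upper analytic on $A$. By (2.1), (2.2) and (2.6),

$$v(s)\le I(\pi)(s)=\int\psi(s,a)\,\pi(da|s)$$

for every $s$. So every section of the analytic set $\{(s,a)\in A:\psi(s,a)\ge v(s)\}$ is nonempty. By the Jankov–von Neumann theorem [1, Proposition 7.49], this set has an analytically measurable selector $f$. Then $L(f)v\ge v$, and (2.6) gives $I(f)\ge v$. $\square$

Our last result shows that Theorem 1.2 does not extend to controlled laws of motion, even those with finite supports. As in Ornstein's example [16], every sequence of states occurs, up to a null set, as the list of successors of some state. The additional feature is an averaging over these successors. It allows a single Borel probability measure to detect the failure of every stationary policy.

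**Theorem 5.2.** *There is a Borel problem with actions $a=1,2,\dots$, return $r=-1/a$ and a distinguished state $o$, such that*

(a) *no move leads to $o$, no state can be visited twice, and $q(\cdot|s,a)$ has finite support for $s\ne o$;*

(b) *$V(s)=W(s)=0$ for every $s\ne o$;*

(c) *$W(o)\le-1$.*

*In particular, $W$ does not satisfy the optimality equation (1.1).*

*Proof.* Let $\Gamma$ be the Borel set of one-to-one functions from the finite sequences of positive integers into $[0,1]$. Let $\nu$ be the product of Lebesgue measures, so that $\nu(\Gamma)=1$. We regard $y\in\Gamma$ as a labelled tree, and write $y^j(t)=y(jt)$ for its $j$th subtree. Under $\nu$, the root label and the subtrees $y^1,y^2,\dots$ are independent, and each subtree has distribution $\nu$.

Partition the positive integers into sets $N_1,N_2,\dots$ with $|N_a|=a2^{a+1}$. Let $S=\Gamma\cup\{o\}$. From $o$ the system moves according to $\nu$. From $y\in\Gamma$, action $a$ moves it to $y^j$, where $j$ is uniform on $N_a$.

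Subtrees at different nodes of $y$ have different root labels, so (a) holds. Fix $y\in\Gamma$ and $k\ge1$. Play $k2^n$ at the subtrees of $y$ of depth $n\ge0$, and play $1$ at all other states. This Borel selector costs $2/k$ from $y$, which proves (b).

To prove (c), let $\pi$ be any stationary policy, and let $J=\min\{1,-I(\pi)\}$ on $\Gamma$. By (2.6), for every $y$ there is an action $a$ such that

$$J(y)\ge\min\Big\{1,\ \frac1a+\frac1{|N_a|}\sum_{j\in N_a}J(y^j)\Big\}.\tag{5.1}$$

Let $u\le1$ be an upper envelope of $J$ for $\nu$, and put

$$\ell=\int u\,d\nu,\qquad u_a(y)=\frac1{|N_a|}\sum_{j\in N_a}u(y^j).$$

By the minimality of $u$, each set $F_a=\{J>u-1/(2a)\}$ has outer measure one. By (2.4), so does the set of $y$ such that $y^j\in F_a$ for all $a$ and all $j\in N_a$. For these $y$, (5.1) yields

$$u(y)\ge\min\Big\{1,\ \frac1{2a}+u_a(y)\Big\}\quad\text{for some }a.\tag{5.2}$$

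Condition (5.2) defines a Borel set, so it holds almost everywhere.

We claim that $u$ is almost surely constant. Since $\ell\le1$, and since $(t-c)^+\le t^2/(4c)$ for $c>0$, it follows from (5.2) that

$$(\ell-u)^+\le\sum_a\Big(\ell-u_a-\frac1{2a}\Big)^+\le\sum_a\frac a2(\ell-u_a)^2$$

almost everywhere. The function $u_a$ has mean $\ell$ and variance $\operatorname{Var}(u)/|N_a|$. Therefore

$$\int(\ell-u)^+d\nu\le\frac14\operatorname{Var}(u)\le\frac14\int|u-\ell|\,d\nu=\frac12\int(\ell-u)^+d\nu.$$

So $u=\ell$ almost everywhere, as claimed.

Now (5.2) says that $\ell\ge\min\{1,\ell+1/(2a)\}$ for some $a$, which forces $\ell=1$. Hence $I(\pi)(o)\le-\int^*J\,d\nu=-1$. This proves (c). Finally, with $W$ in place of $Q$, the right side of (1.1) at $o$ equals $0$ by (b). $\square$
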